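# The Wasserstein Proximal Gradient Algorithm for Relative Entropy: Rates without Convexity or Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein proximal gradient algorithm, or Forward Backward (FB) scheme, alternates a gradient step on an $L$-smooth potential $F$ with an exact JKO step on a functional $\mathcal H$. Salim, Korba and Luise bounded its error for convex $F$, and later analyses replace convexity by a log-Sobolev or Łojasiewicz inequality. We show that none of these is needed when $\mathcal H$ is the negative entropy. Assume only that $\mu_\star\propto e^{-F}$ has a finite second moment and that the step size satisfies $\gamma<1/L$. Then the scheme converges to $\mu_\star$ in relative entropy from every absolutely continuous initial measure with finite second moment. Its worst-case normalized $\chi^2$ error after $n$ steps, over initial measures with bounded density relative to $\mu_\star$, lies between $\xi(\gamma n/(1-\gamma L))^2$ and $\xi(\gamma n/4)^{1/2}$, where $\xi(t)$ is the same error for the gradient flow at time $t$. This error decays geometrically if and only if $\mu_\star$ satisfies a Poincaré inequality, and it inherits the exact order of the flow when that order is polynomial. For convex $F$ and general $\mathcal H$ convex along generalized geodesics, we also sharpen both rates of Salim, Korba and Luise.

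## 1 Introduction

A gradient flow is a useful model for an algorithm only if its speed survives time discretization. We study this question for the problem
$$\min_{\mu\in\mathcal P_2(\mathcal X)}\ \mathcal G(\mu):=\mathcal E_F(\mu)+\mathcal H(\mu),\qquad \mathcal E_F(\mu)=\int F\,d\mu,\tag{1}$$
where $\mathcal X=\mathbb R^d$, $F$ is $L$-smooth and $\mathcal H$ is convex along generalized geodesics. The Forward Backward (FB) scheme treats $\mathcal E_F$ explicitly and $\mathcal H$ implicitly [21]. For a step size $\gamma<1/L$, the main theorem of Salim, Korba and Luise [15] gives $\mathcal G(\mu_n)-\mathcal G(\mu_\star)\le W^2(\mu_0,\mu_\star)/(2\gamma n)$ if $F$ is convex. It gives $W^2(\mu_n,\mu_\star)\le(1-\gamma\lambda)^nW^2(\mu_0,\mu_\star)$ if $F$ is $\lambda$-strongly convex. They left the nonconvex case open.

**Motivation for removing convexity.** The leading instance of (1) is sampling. There $\mathcal H$ is the negative entropy, and $\mathcal G$ is, up to a constant, the Kullback–Leibler (KL) divergence from $\mu_\star\propto e^{-F}$. The gradient flow is the law of the Langevin diffusion, which converges even for multimodal or heavy-tailed targets. Its analysis relies on the linearity of the Fokker–Planck equation. The FB scheme is nonlinear, so that analysis does not transfer directly.

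**Related works.** For convex $F$, Di Marino, Naldi and Villa [5] refine the inequality of [15] and allow inexact steps. Nonexpansivity of the JKO operator is proved in [24]. Ushiyama et al. [18] and Nylöf et al. [13] obtain $O(1/n^2)$ rates with accelerated algorithms, again for convex problems.

The closest nonconvex results are those of Luu et al. [11] and Lascu et al. [10]. The former study a variant of FB for difference-of-convex potentials. They prove stationarity bounds, and convergence to a minimizer under a Łojasiewicz inequality. The latter prove linear rates for several proximal schemes using a uniform log-Sobolev inequality. The fully implicit scheme is analyzed under log-Sobolev or Polyak–Łojasiewicz inequalities in [23, 7]. A log-Sobolev inequality forces sub-Gaussian tails, so it fails even for many log-concave targets. Rényi guarantees under the weaker Poincaré inequality are known for algorithms given by Markov kernels, such as the Langevin algorithm [20], which is biased, and the proximal sampler [3].

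Our proofs draw on the $L^1$ contraction principle of Jacobs, Kim and Tong [8], on flow interchange and $L^p$ estimates for JKO steps [12, 6], and on the passage between semigroup decay and functional inequalities of Coulhon [4] and Röckner and Wang [14].

**Contributions.** We analyze the unmodified scheme, with exact JKO steps and any $\gamma<1/L$. In items 1–3, $\mathcal H$ is the negative entropy and $F$ is any $L$-smooth function for which $\mu_\star$ has a finite second moment.

1. Let $r_n$ and $\xi(t)$ be the worst-case normalized $\chi^2$ errors of the scheme and of the flow, over bounded initial density ratios. Our main result, Theorem 9, implies
$$\xi\Big(\frac{\gamma n}{1-\gamma L}\Big)^{2}\ \le\ r_n\ \le\ \xi\Big(\frac{\gamma n}{4}\Big)^{1/2}.\tag{2}$$
These bounds involve neither the dimension nor an isoperimetric constant. We know of no earlier rate of convergence to $\mu_\star$ for the FB scheme in this generality.
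2. The scheme converges in KL divergence from every absolutely continuous $\mu_0\in\mathcal P_2(\mathcal X)$ (Corollary 10).
3. A Poincaré inequality gives linear convergence in every Rényi divergence of order $q\ge2$ that is initially finite, and it is necessary for $r_n$ to decay geometrically (Corollary 11). In particular, for convex $F$ and $\chi^2(\mu_0|\mu_\star)<\infty$, the $O(1/n)$ rate of [15] becomes linear. Polynomial rates of the flow transfer with their exact order (Corollary 12).
4. For general $\mathcal H$ and convex $F$, under the assumptions of [15], we halve the convex bound and square the contraction factor (Theorem 8).

Section 2 collects background and Section 3 states the assumptions. Section 4 contains the results and Section 5 gives two examples. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notations

We write $\mathcal P_2=\mathcal P_2(\mathcal X)$ for the probability measures with finite second moment, and $\mathcal P_2^r$ for the absolutely continuous ones, which we identify with their densities. The identity map is $I$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$. For a function $\phi$, its convex conjugate is $\phi^*$, and
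$$B_\phi(y,x)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle .$$
For $f=d\mu/d\nu$ and $q>1$, we set
$$\mathrm{KL}(\mu|\nu)=\int f\log f\,d\nu,\qquad \chi^2(\mu|\nu)=\int(f-1)^2d\nu,\qquad R_q(\mu|\nu)=\frac{\log\int f^qd\nu}{q-1},$$
and $\mathrm{TV}(\mu,\nu)=\int(f-1)_+d\nu$. The divergence $R_q$ is nondecreasing in $q$ and dominates KL. Also, $\chi^2=e^{R_2}-1$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

### 2.2 Optimal transport

Let $W$ be the 2-Wasserstein distance. We use Brenier's theorem in the following form [1, Section 6.2.3].

**Theorem 1.** Let $\mu\in\mathcal P_2^r$ and $\nu\in\mathcal P_2$. Up to $\mu$-null sets, exactly one gradient of a convex function pushes $\mu$ to $\nu$. This map $T_\mu^\nu$ satisfies $W(\mu,\nu)=\|T_\mu^\nu-I\|_\mu$. If $\nu\in\mathcal P_2^r$, then $T_\nu^\mu\circ T_\mu^\nu=I$ $\mu$-a.e.

A functional $\mathcal H$ is *convex along generalized geodesics* if, for all $\eta\in\mathcal P_2^r$, $\rho,\sigma\in\mathcal P_2$ and $t\in[0,1]$,
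$$\mathcal H\big(((1-t)T_\eta^\rho+tT_\eta^\sigma)_\#\eta\big)\le(1-t)\mathcal H(\rho)+t\mathcal H(\sigma).\tag{3}$$
The set of minimizers of $\mathcal H+W^2(\cdot,\nu)/(2\gamma)$ is denoted $\mathrm{JKO}_{\gamma\mathcal H}(\nu)$.

### 2.3 The gradient flow of the relative entropy

Let $\mu_\star\propto e^{-F}$ be a probability measure. Write $\mathrm{Var}$ for the variance under $\mu_\star$, and set
$$\mathcal D(u)=\int\|\nabla u\|^2d\mu_\star,\qquad \omega(u)=\tfrac12(\operatorname{ess\,sup}u-\operatorname{ess\,inf}u).$$
Note that $\mathrm{Var}(u)\le\omega(u)^2$. Let $H^1$ be the Hilbert space of functions in $L^2(\mu_\star)$ with weak gradient in $L^2(\mu_\star)$. By cutoff and mollification, $C_c^\infty$ is dense in $H^1$.

The form $(\mathcal D,H^1)$ generates a self-adjoint Markov semigroup $(P_t)$, so $\omega(P_tu)\le\omega(u)$. The Wasserstein gradient flow of $\mathrm{KL}(\cdot|\mu_\star)$ started at $f_0\mu_\star$ is $(P_tf_0)\mu_\star$ [9, 1].

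For nonconstant $u\in L^2(\mu_\star)$, the spectral theorem shows that $t\mapsto\mathrm{Var}(P_tu)$ is positive and log-convex, with derivative $-2\mathcal D(P_tu)$. In particular, for nonconstant $u\in H^1$,
$$\mathrm{Var}(P_tu)\ge\mathrm{Var}(u)\exp\big(-2t\,\mathcal D(u)/\mathrm{Var}(u)\big).\tag{4}$$
We measure the speed of the flow by
$$\xi(t)=\sup\big\{\mathrm{Var}(P_tu)/\omega(u)^2:\ u\text{ bounded and nonconstant}\big\}\in(0,1].\tag{5}$$
The ratio is invariant under affine changes of $u$. One may therefore restrict the supremum to probability densities, for which the numerator is the $\chi^2$ error of the flow.

## 3 The Forward Backward Euler scheme

Throughout, $\mu_0\in\mathcal P_2^r$, $0<\gamma<1/L$, and
$$\nu_{n+1}=(I-\gamma\nabla F)_\#\mu_n,\qquad \mu_{n+1}\in\mathrm{JKO}_{\gamma\mathcal H}(\nu_{n+1}).\tag{6}$$
The following assumptions are in force in all statements.

- **A1.** $F$ is differentiable and $\nabla F$ is $L$-Lipschitz.
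- **A2.** $F-\frac\lambda2\|\cdot\|^2$ is convex, for some $\lambda\in[-L,L]$.
- **B1.** $\mathcal H:\mathcal P_2\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $\operatorname{dom}\mathcal H\subset\mathcal P_2^r$.
- **B2.** $\mathrm{JKO}_{\gamma\mathcal H}(\nu)\ne\emptyset$ for every $\nu\in\mathcal P_2$.
- **B3.** $\mathcal H$ satisfies (3).

This is the setting of [15], except that $\lambda$ may be negative. Since A1 implies A2 with $\lambda=-L$, **A2 imposes no convexity**. The following assumption is used only where it is stated.

- **C.** $\mathcal H(\mu)=\int\mu\log\mu$ is the negative entropy, and $\int(1+\|x\|^2)e^{-F(x)}dx<\infty$.

The negative entropy satisfies B1–B3 [1]. Under C, $\mathcal G$ differs from $\mathrm{KL}(\cdot|\mu_\star)$ by a constant, and we write $f_n=d\mu_n/d\mu_\star$.

The rates involve the effective step sizes
$$\tau=\frac{\gamma}{1-\gamma\lambda},\qquad \tau_q=\tau\Big(1+\frac{\lambda\tau}{2q}\Big)\quad(q\ge1),\qquad \bar\tau=\frac\gamma{1-\gamma L}.$$
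All are positive and equal $\gamma(1+O(\gamma L))$ as $\gamma L\to0$. For $\lambda=0$ we have $\tau_q=\gamma$. For $\lambda=-L$ we have $\tau\ge\gamma/2$ and $\lambda\tau\ge-1/2$, so $\tau_2\ge7\gamma/16$.

## 4 Non asymptotic analysis

Without convexity, the distance to $\mu_\star$ need not decrease, so other Lyapunov functions are required. We obtain them from the map that undoes one step of the scheme. The main idea is to apply this map to a reweighted version of the iterate and to use (3) along the resulting curve.

### 4.1 Identification of optimal transport maps

Let $U=\frac12\|\cdot\|^2-\gamma F$. This function is $(1-\gamma L)$-strongly convex and $(1-\gamma\lambda)$-smooth, so $\nabla U$ is a bi-Lipschitz bijection with inverse $\nabla U^*$. Hence $\mu_n,\nu_n\in\mathcal P_2^r$ for $n\ge1$, and Theorem 1 gives $T_{\mu_{n-1}}^{\nu_n}=\nabla U$ and $T_{\nu_n}^{\mu_{n-1}}=\nabla U^*$. Define
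$$T_n=T_{\mu_n}^{\nu_n},\qquad S_n=\nabla U^*\circ T_n,\qquad p_n=\frac{T_n-\nabla U}{\gamma}=\frac{\nabla U\circ S_n-\nabla U}\gamma.\tag{7}$$
Then $(S_n)_\#\mu_n=\mu_{n-1}$. The first lemma, essentially [15, Lemmas 3 and 4], says that $p_n$ is a subgradient of $\mathcal G$.

**Lemma 2.** Let $n\ge1$, $\eta\in\mathcal P_2^r$, $\sigma\in\mathcal P_2$ and $Z=T_\eta^\sigma\circ T_{\mu_n}^\eta$. Then
$$\mathcal G(\sigma)\ge\mathcal G(\mu_n)+\langle p_n,Z-I\rangle_{\mu_n}+\int B_F(Z(x),x)\,d\mu_n(x).$$

The second is the classical optimality condition of an entropy step, which we need on the whole space.

**Lemma 3.** Assume C and let $n\ge1$. There is a finite convex function $\varphi_n$ on $\mathcal X$ such that $T_n=\nabla\varphi_n$ and $\mu_n=\exp\big((\varphi_n-\frac12\|\cdot\|^2)/\gamma\big)$ a.e. In particular, $\log f_n-(\varphi_n-U)/\gamma$ is constant and $p_n=\nabla\log f_n$.

### 4.2 Descent lemmas

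We begin with the objective. Euclidean versions of the next statement appear in [16, 22].

**Proposition 4.** For $n\ge0$, $\ \mathcal G(\mu_{n+1})+\tau_1\|p_{n+1}\|^2_{\mu_{n+1}}\le\mathcal G(\mu_n)$. For $n\ge1$, $\ \|p_{n+1}\|_{\mu_{n+1}}\le(1-\gamma\lambda)\|p_n\|_{\mu_n}$.

Under C, the scheme obeys the same comparison inequalities as a Markov kernel. The case $c=1$ below is a whole-space version of the $L^1$ contraction principle [8].

**Proposition 5.** Assume C, and let $(\mu_n)$ and $(\mu_n')$ be two runs of (6). For every $c>0$, the sequence $\int(\mu_n-c\mu_n')_+dx$ is nonincreasing. In particular, $\mu_0\le c\mu_0'$ implies $\mu_n\le c\mu'_n$, and $a\le f_0\le b$ implies $a\le f_n\le b$.

The next estimate is the source of all our upper bounds under C.

**Theorem 6 (Rényi descent).** Assume C. If $q>1$ and $R_q(\mu_n|\mu_\star)<\infty$, then
$$R_q(\mu_{n+1}|\mu_\star)+q\tau_q\,\frac{\int f_{n+1}^q\|\nabla\log f_{n+1}\|^2d\mu_\star}{\int f_{n+1}^q\,d\mu_\star}\le R_q(\mu_n|\mu_\star).\tag{8}$$
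In particular, if $\chi^2(\mu_n|\mu_\star)<\infty$, then $f_{n+1}\in H^1$ and
$$\chi^2(\mu_{n+1}|\mu_\star)+2\tau_2\,\mathcal D(f_{n+1})\le\chi^2(\mu_n|\mu_\star).\tag{9}$$

Along the flow, $-\frac d{dt}R_q$ equals $q$ times the ratio in (8) [20]. So (8) reproduces the continuous dissipation with time step $\tau_q$ and no additive error.

### 4.3 Discrete EVI

For general $\mathcal H$, the evolution variational inequality (EVI) of [15] holds for either sign of $\lambda$ and with an extra term. See [5] for a related refinement.

**Proposition 7.** For $n\ge0$ and $\sigma\in\operatorname{dom}\mathcal H$,
$$W^2(\mu_{n+1},\sigma)+\gamma\tau\|p_{n+1}\|^2_{\mu_{n+1}}\le(1-\gamma\lambda)W^2(\mu_n,\sigma)-2\gamma\big(\mathcal G(\mu_{n+1})-\mathcal G(\sigma)\big).$$

### 4.4 Convergence rates

We first treat general $\mathcal H$. Let $|\partial\mathcal G|(\mu)=\limsup_{\sigma\to\mu}(\mathcal G(\mu)-\mathcal G(\sigma))_+/W(\mu,\sigma)$ denote the slope.

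**Theorem 8 (General regularizer).** Suppose that $\mathcal G$ has a minimizer $\mu_\star$, and let $\Delta_n=\mathcal G(\mu_n)-\mathcal G(\mu_\star)$.

1. If $F$ is convex, then $\Delta_n\le W^2(\mu_0,\mu_\star)/(4\gamma n)$ for $n\ge1$.
2. If $\lambda>0$, then $W^2(\mu_n,\mu_\star)\le(1-\gamma\lambda)^{2n}W^2(\mu_0,\mu_\star)$.
3. If $|\partial\mathcal G|^2\ge2c\,(\mathcal G-\mathcal G(\mu_\star))$ on $\operatorname{dom}\mathcal H$ for some $c>0$, then $\Delta_{n+1}\le\Delta_n/(1+2c\tau_1)$.

These statements adapt the Euclidean analyses [17, 16, 25], and the second also follows from [24].

We turn to the main result. Under C, define the counterpart of (5) for the scheme:
$$r_n=\sup\big\{\chi^2(\mu_n|\mu_\star)/\omega(f_0)^2:\ f_0\text{ bounded},\ \mu_0\ne\mu_\star\big\}.$$

**Theorem 9 (Comparison with the flow).** Assume C. For every $n\ge1$ and every $t>0$,
$$\xi(t)^{\,1+\bar\tau n/t}\ \le\ r_n\ \le\ \xi(t)^{\,\gamma n/(\gamma n+4t)}.\tag{10}$$

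Taking $t=\bar\tau n$ on the left and $t=\gamma n/4$ on the right gives (2). If $\gamma\le1/(2L)$, the choice $t=\gamma n$ gives
$$\tfrac15\log\frac1{\xi(\gamma n)}\ \le\ \log\frac1{r_n}\ \le\ 3\log\frac1{\xi(\gamma n)}.$$
Thus, on every target covered by A1 and C, the scheme and the flow gain the same worst-case number of digits, up to universal factors.

**Corollary 10 (Global convergence).** Assume C. Then $r_n\to0$. For every $\mu_0\in\mathcal P_2^r$ and $M>0$,
$$\mathrm{TV}(\mu_n,\mu_\star)\le\frac M4\sqrt{r_n}+\int(f_0-M)_+d\mu_\star,$$
and $\mathrm{KL}(\mu_n|\mu_\star)\to0$.

Let $\alpha\ge0$ be the largest constant such that $\alpha\,\mathrm{Var}\le\mathcal D$ on $H^1$. The Poincaré inequality is the statement $\alpha>0$.

**Corollary 11 (Linear rates).** Assume C. If $q\ge2$ and $R_q(\mu_0|\mu_\star)<\infty$, then
$$e^{R_q(\mu_n|\mu_\star)}-1\le\Big(1+\frac{4\alpha\tau_q}q\Big)^{-n}\big(e^{R_q(\mu_0|\mu_\star)}-1\big).$$
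Moreover,
$$(1+\alpha\bar\tau)^{-2}\le\liminf_n r_n^{1/n}\le\limsup_n r_n^{1/n}\le(1+2\alpha\tau_2)^{-1}.$$
Hence $r_n$ decays geometrically if and only if $\alpha>0$.

The two bounds agree to first order in $\gamma$. Every log-concave probability measure has $\alpha>0$ [2]. For convex $F$ we therefore get
$$\mathrm{KL}(\mu_n|\mu_\star)\le(1+2\alpha\gamma)^{-n}\chi^2(\mu_0|\mu_\star).$$
For a fixed target and an initial measure with finite $\chi^2$ divergence, this is eventually smaller than the $O(1/n)$ bound of [15] and the $O(1/n^2)$ bounds of [18, 13]. Those bounds, on the other hand, cover general $\mathcal H$ and do not require such an initial measure.

**Corollary 12 (Polynomial rates).** Assume C and let $\kappa>0$. If $\xi(t)=O(t^{-\kappa})$ as $t\to\infty$, then $r_n=O(n^{-\kappa})$. If $\xi(t)=\Theta(t^{-\kappa})$, then $r_n=\Theta(n^{-\kappa})$.

## 5 Examples

**A heavy-tailed target.** Let $d=1$, $m>2$, $F(x)=\frac{m+1}2\log(1+x^2)$, and let $\mathcal H$ be the negative entropy. Then A1 and C hold and $F$ is not convex. Since the density of $\mu_\star$ decreases in $|x|$, applying Cauchy–Schwarz to $u(x)-u(0)$ on $[-R,R]$ gives
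$$\mathrm{Var}(u)\le\int(u-u(0))^2d\mu_\star\le\tfrac12R^2\,\mathcal D(u)+CR^{-m}\omega(u)^2\qquad(R>0).$$
Optimizing over $R$ yields $\mathcal D(u)\ge c\,\mathrm{Var}(u)^{1+2/m}$ when $\omega(u)\le1$, so $\xi(t)=O(t^{-m/2})$. Conversely, for large $t$ the function $u=\min\{1,(x/\sqrt t-1)_+\}$ has $\mathrm{Var}(u)=\Theta(t^{-m/2})$ and $\mathcal D(u)=O(t^{-m/2-1})$. By (4), $\xi(t)=\Theta(t^{-m/2})$, and Corollary 12 gives $r_n=\Theta(n^{-m/2})$.

**The entropy cannot be replaced by an arbitrary $\mathcal H$.** Let $d=1$ and $\mathcal H(\mu)=\int\mu^2$, which satisfies B1–B3. Let $F$ be smooth, even, and equal to $\tilde F(x)=\frac12(x-3)^2$ on $[1,\infty)$. The minimizer of $\mathcal E_{\tilde F}+\mathcal H$ is $\mu_0=\frac12(c-\tilde F)_+$, with $c$ fixed by the mass, and it is supported in $[1,5]$. By Proposition 7, $\mu_0$ is a fixed point of the scheme for $\tilde F$. It is also one for $F$, since the forward steps agree on its support. Averaging $\mu_0$ with its mirror image preserves $\mathcal E_F$ and halves $\mathcal H$. So this fixed point does not minimize $\mathcal G$.

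## 6 Conclusion

For the relative entropy with respect to a target with smooth potential and finite second moment, the FB scheme always converges. Its worst-case $\chi^2$ rate from bounded density ratios is determined, in the sense of (10), by that of the gradient flow. Our bounds count exact JKO steps and do not address the cost of computing one. Extending (10) to inexact steps, or to entropy combined with an interaction energy, remains open.

## References

[1] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[2] S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.

[3] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.

[4] T. Coulhon. Ultracontractivity and Nash type inequalities. *J. Funct. Anal.*, 1996.

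[5] S. Di Marino, E. Naldi, S. Villa. Inexact JKO and proximal-gradient algorithms in the Wasserstein space. arXiv:2505.23517.

[6] S. Di Marino, F. Santambrogio. JKO estimates in linear and non-linear Fokker–Planck equations, and Keller–Segel: $L^p$ and Sobolev bounds. arXiv:1911.10999.

[7] A. Dugar, J. Liang. Dual convergence analysis of Wasserstein variational schemes via hypercontractivity. arXiv:2612.17706.

[8] M. Jacobs, I. Kim, J. Tong. The $L^1$-contraction principle in optimal transport. *Ann. Sc. Norm. Super. Pisa*, 2022.

[9] R. Jordan, D. Kinderlehrer, F. Otto. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.

[10] R.-A. Lascu, M. B. Majka, D. Šiška, Ł. Szpruch. Linear convergence of proximal descent schemes on the Wasserstein space. arXiv:2411.15067.

[11] H. P. H. Luu, H. Yu, B. Williams, P. Mikkola, M. Hartmann, K. Puolamäki, A. Klami. Non-geodesically-convex optimization in the Wasserstein space. arXiv:2406.00502.

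[12] D. Matthes, R. McCann, G. Savaré. A family of nonlinear fourth order equations of gradient flow type. *Comm. PDE*, 2009.

[13] J. Nylöf, S. Nietert, J. Pallage, G. Ferrari-Trecate, D. Kuhn, J. Lygeros. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468.

[14] M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 2001.

[15] A. Salim, A. Korba, G. Luise. The Wasserstein proximal gradient algorithm. *NeurIPS*, 2020.

[16] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. arXiv:1705.04398.

[17] M. Teboulle, Y. Vaisbourd. An elementary approach to tight worst case complexity analysis of gradient based methods. *Math. Program.*, 2023.

[18] K. Ushiyama, Y. Feng, K. Fujii, Y. Fujimoto, N. Isobe. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524.

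[19] T. van Erven, P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

[20] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.

[21] A. Wibisono. Sampling as optimization in the space of measures: the Langevin dynamics as a composite optimization problem. *COLT*, 2018.

[22] X. Zhang, H. Zhang. A new exact worst-case linear convergence rate of the proximal gradient method. arXiv:1902.09181.

[23] S. Zhu, X. Chen. Convergence analysis of the Wasserstein proximal algorithm beyond geodesic convexity. Preprint, 2025.

[24] Contractivity of Wasserstein proximal operators under convexity along generalized geodesics. arXiv:2612.21134.

[25] Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582.

## Appendix

When a proof concerns one step, we write $\mu,\nu,\mu^+$ for $\mu_n,\nu_{n+1},\mu_{n+1}$. We also write $T,S,p,\varphi$ for $T_{n+1},S_{n+1},p_{n+1},\varphi_{n+1}$, and set $v=S-I\in L^2(\mu^+)$.

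Since $U$ is convex and $(1-\gamma\lambda)$-smooth, we have $B_U(y,x)\ge\|\nabla U(y)-\nabla U(x)\|^2/(2(1-\gamma\lambda))$ for all $x,y$. By (7), $B_U(x,Sx)+B_U(Sx,x)=\gamma\langle p,v\rangle$. Hence, pointwise,
$$B_U(x,Sx)\ge\tfrac{\gamma\tau}2\|p\|^2,\qquad\langle p,v\rangle\ge\tau\|p\|^2,\qquad\|v\|\ge\tau\|p\|.\tag{11}$$
Using $\gamma B_F(y,x)=\frac12\|y-x\|^2-B_U(y,x)$ and $\tau/\gamma=1+\lambda\tau$, we deduce
$$\langle p,v\rangle+B_F(Sx,x)=\tfrac1\gamma\Big(\tfrac12\|v\|^2+B_U(x,Sx)\Big)\ge\tau_1\|p\|^2.\tag{12}$$

### A Proofs for Section 4.1

**Proof of Lemma 2.** For any $Y\in L^2(\mu_n)$, the measure $(Y,T_n)_\#\mu_n$ couples $Y_\#\mu_n$ and $\nu_n$. The minimality of $\mu_n$ therefore gives
$$\mathcal H(Y_\#\mu_n)\ge\mathcal H(\mu_n)+\tfrac1\gamma\langle T_n-I,Y-I\rangle_{\mu_n}-\tfrac1{2\gamma}\|Y-I\|_{\mu_n}^2.\tag{13}$$
Take $Y=I+t(Z-I)$, bound the left side by (3) with base $\eta$, divide by $t$ and let $t\downarrow0$. This gives
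$$\mathcal H(\sigma)\ge\mathcal H(\mu_n)+\tfrac1\gamma\langle T_n-I,Z-I\rangle_{\mu_n}.\tag{14}$$
Add the identity $\mathcal E_F(\sigma)=\mathcal E_F(\mu_n)+\langle\nabla F,Z-I\rangle_{\mu_n}+\int B_F(Z(x),x)d\mu_n$, and use $p_n=\nabla F+(T_n-I)/\gamma$. ∎

**Proof of Lemma 3.** Let $\zeta$ be a smooth compactly supported vector field. For small $|\varepsilon|$,
$$\mathcal H((I+\varepsilon\zeta)_\#\mu_n)=\mathcal H(\mu_n)-\int\log\det(I+\varepsilon\nabla\zeta)\,d\mu_n.$$
Applying (13) with both signs of $\varepsilon$ gives $-\int\operatorname{div}\zeta\,d\mu_n=\gamma^{-1}\langle T_n-I,\zeta\rangle_{\mu_n}$. Thus $\mu_n\in W^{1,1}(\mathcal X)$, with $\nabla\mu_n=\mu_n(T_n-I)/\gamma$.

Write $T_n=\nabla\varphi_n$ $\mu_n$-a.e., with $\varphi_n$ proper and convex. The interior $O$ of its domain is convex and has full $\mu_n$-measure. On $O$, the function $w=(\varphi_n-\frac12\|\cdot\|^2)/\gamma$ is locally Lipschitz and $\nabla(\mu_ne^{-w})=0$. After adding a constant to $\varphi_n$, we get $\mu_n=e^w$ a.e. on $O$ and $\mu_n=0$ a.e. elsewhere.

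Suppose that $O\ne\mathcal X$, and let $B$ be a ball centered at a boundary point of $O$. By convexity, both $B\cap O$ and $B\setminus O$ have positive Lebesgue measure. Since $\varphi_n$ has an affine minorant, $\mu_n\ge\delta$ on $B\cap O$ for some $\delta>0$. Then $\delta\mathbf 1_O=\min(\mu_n,\delta)$ belongs to $W^{1,1}(B)$, which is impossible for a nonconstant indicator function. Hence $O=\mathcal X$. The last assertions follow from $\mu_\star\propto\exp((U-\frac12\|\cdot\|^2)/\gamma)$. ∎

### B Proofs for Section 4.2

**Proof of Proposition 4.** Apply Lemma 2 at $\mu^+$ with $\eta=\nu$ and $\sigma=\mu$, so that $Z=S$. By (12), this gives the first claim. The identity in (12) also gives
$$\mathcal G(\mu)-\mathcal G(\mu^+)\ge\tfrac1\gamma\|v\|_{\mu^+}^2-\int B_F(x,Sx)\,d\mu^+.$$
If $n\ge1$, apply Lemma 2 at $\mu$ with $\eta=\nu$ and $\sigma=\mu^+$. Now $Z\circ S=I$ $\mu^+$-a.e., so
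$$\mathcal G(\mu)-\mathcal G(\mu^+)\le\|p_n\|_{\mu}\|v\|_{\mu^+}-\int B_F(x,Sx)\,d\mu^+.$$
Hence $\|v\|_{\mu^+}\le\gamma\|p_n\|_\mu$. By (11), $\tau\|p\|_{\mu^+}\le\gamma\|p_n\|_\mu$, which is the second claim. ∎

**Proof of Proposition 5.** Let $\varphi,\varphi'$ be the functions of Lemma 3 for $\mu_{n+1},\mu'_{n+1}$. Set
$$\psi=\varphi'+\gamma\log c,\qquad E=\{\varphi>\psi\}=\{\mu_{n+1}>c\mu'_{n+1}\},\qquad E^*=\{\varphi^*<\psi^*\}.$$
If $x\in E$ and $y=\nabla\varphi(x)$, then
$$\varphi^*(y)=\langle x,y\rangle-\varphi(x)<\langle x,y\rangle-\psi(x)\le\psi^*(y).$$
So $y\in E^*$, and therefore $\mu_{n+1}(E)\le\nu_{n+1}(E^*)$. If $x\notin E$ and $y=\nabla\psi(x)$, the same argument gives $\psi^*(y)\le\varphi^*(y)$. Therefore $\mu'_{n+1}(E)\ge\nu'_{n+1}(E^*)$. It follows that
$$\int(\mu_{n+1}-c\mu'_{n+1})_+\le(\nu_{n+1}-c\nu'_{n+1})(E^*)=(\mu_n-c\mu_n')\big((\nabla U)^{-1}E^*\big)\le\int(\mu_n-c\mu_n')_+ .$$
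By Proposition 4, the unique minimizer $\mu_\star$ is a fixed point of the scheme. Taking either run to be constant equal to $\mu_\star$ gives the bounds on $f_n$. ∎

**Proof of Theorem 6.** Write $f=f_n$, $g=f_{n+1}$ and $h=\log g$. We use the locally Lipschitz version of $h$ from Lemma 3, so $\nabla h=p$ a.e. Fix $M>0$ and define
$$\psi(s)=s+(q-1)\min(s,M),\qquad Z_M=\int e^{\psi(h)}d\mu_\star,\qquad\rho=\frac{e^{\psi(h)}}{Z_M}\,\mu_\star,\qquad\sigma=S_\#\rho .$$
For some constant $C$ we have $\rho\le C\mu^+$, and hence $\sigma\le C\mu$. Therefore $\rho,\sigma\in\mathcal P_2^r$, and the four divergences $\mathrm{KL}(\rho|\mu_\star)$, $\mathrm{KL}(\sigma|\mu_\star)$, $\mathrm{KL}(\rho|\mu^+)$ and $\mathrm{KL}(\sigma|\mu)$ are finite.

*Step 1: a generalized geodesic.* Let $\rho_t=(I+tv)_\#\rho$ and $\eta=T_\#\rho\le C\nu$. The maps $T_\nu^{\mu^+}$ and $\nabla U^*$ are gradients of convex functions that push $\eta$ to $\rho$ and to $\sigma$ respectively. By Theorem 1, $(\rho_t)$ is the generalized geodesic from $\rho$ to $\sigma$ with base $\eta$. Using (3) for $\mathcal H$ and differentiating $\mathcal E_F(\rho_t)$ at $t=0$, we get
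$$\limsup_{t\downarrow0}\frac{\mathrm{KL}(\rho_t|\mu_\star)-\mathrm{KL}(\rho|\mu_\star)}t\le\mathrm{KL}(\sigma|\mu_\star)-\mathrm{KL}(\rho|\mu_\star)-\int B_F(Sx,x)\,d\rho.\tag{15}$$

*Step 2: a lower bound on the same quotient.* For a.e. $x$, we have $\nabla\varphi(x)=\nabla U(x+v)$, where $v=v(x)$. By convexity of $\varphi$ and of $U$, for $t\in[0,1]$,
$$\gamma\big(h(x+tv)-h(x)\big)\ge\int_0^t\langle\nabla U(x+v)-\nabla U(x+sv),v\rangle\,ds\ge0.$$
Let $k=\psi(h)-\log Z_M$, so that $k(x+tv)\ge k(x)$. Since $\int e^kd\mu_\star=1$, the inequality $ak\le a\log a-a+e^k$ with $a=d\rho_t/d\mu_\star$ gives $\mathrm{KL}(\rho_t|\mu_\star)\ge\int k\,d\rho_t$. Hence
$$\frac{\mathrm{KL}(\rho_t|\mu_\star)-\mathrm{KL}(\rho|\mu_\star)}t\ge\int\frac{k(x+tv)-k(x)}t\,d\rho(x).$$
The integrand is nonnegative. As $t\downarrow0$, it converges a.e. to $q\langle p,v\rangle$ on $\{h<M\}$ and to $\langle p,v\rangle$ on $\{h\ge M\}$. Combine Fatou's lemma with (15), (11) and (12). Since $(q-1)\tau+\tau_1=q\tau_q$, we obtain
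$$\mathrm{KL}(\sigma|\mu_\star)\ge\mathrm{KL}(\rho|\mu_\star)+q\tau_q\int_{\{h<M\}}\|p\|^2d\rho.\tag{16}$$

*Step 3: from KL to Rényi.* We use one half of the variational formula for $R_q$ [19]. With $z=d\sigma/d\mu$, Jensen's inequality gives
$$\log\int f^qd\mu_\star\ge\log\int\frac{f^{q-1}}z\,d\sigma\ge(q-1)\mathrm{KL}(\sigma|\mu_\star)-q\,\mathrm{KL}(\sigma|\mu).$$
Since $\sigma=S_\#\rho$ and $\mu=S_\#\mu^+$, data processing gives $\mathrm{KL}(\sigma|\mu)\le\mathrm{KL}(\rho|\mu^+)$. Also, because $\psi(s)\le qs$,
$$(q-1)\mathrm{KL}(\rho|\mu_\star)-q\,\mathrm{KL}(\rho|\mu^+)=\log Z_M+\int(qh-\psi(h))\,d\rho\ge\log Z_M.$$
Together with (16), these inequalities yield
$$\log\int f^qd\mu_\star\ge\log Z_M+\frac{q(q-1)\tau_q}{Z_M}\int_{\{h<M\}}g^q\|\nabla h\|^2d\mu_\star .$$
As $M\to\infty$, $Z_M$ increases to $\int g^qd\mu_\star$, which is therefore finite. Monotone convergence gives (8). For (9), take $q=2$, exponentiate, and use $e^y\ge1+y$. ∎

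### C Proofs of Proposition 7 and Theorem 8

**Proof of Proposition 7.** Apply (14) at $\mu^+$ with $Z=T_\nu^\sigma\circ T$. Since $\|Z-T\|_{\mu^+}=W(\nu,\sigma)$ and $\|Z-I\|_{\mu^+}\ge W(\mu^+,\sigma)$, we get
$$W^2(\mu^+,\sigma)\le W^2(\nu,\sigma)-\|T-I\|^2_{\mu^+}+2\gamma(\mathcal H(\sigma)-\mathcal H(\mu^+)).$$
Expanding $W^2(\nu,\sigma)\le\|I-\gamma\nabla F-T_\mu^\sigma\|_\mu^2$ and using A2 gives
$$W^2(\nu,\sigma)\le(1-\gamma\lambda)W^2(\mu,\sigma)+2\gamma(\mathcal E_F(\sigma)-\mathcal E_F(\mu))+\gamma^2\|\nabla F\|_\mu^2.$$
Finally, $T-I=v-\gamma\nabla F\circ S$, so
$$\|T-I\|^2_{\mu^+}=2\int B_U(x,Sx)\,d\mu^++2\gamma(\mathcal E_F(\mu^+)-\mathcal E_F(\mu))+\gamma^2\|\nabla F\|_\mu^2.$$
Combine the three displays and use (11). ∎

**Proof of Theorem 8.** Let $s_n=\|p_n\|_{\mu_n}$ and $W_n=W(\mu_n,\mu_\star)$. For $n\ge1$, Lemma 2 with $\eta=\mu_n$ gives
$$\Delta_n\le s_nW_n-\tfrac\lambda2W_n^2.\tag{17}$$

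1. Take $\lambda=0$, so that $\tau=\tau_1=\gamma$. By Proposition 4, $s_k\ge s_n$ and $\Delta_k\ge\Delta_n+(n-k)\gamma s_n^2$ for $1\le k\le n$. Summing Proposition 7 and using (17),
$$W_0^2\ge W_n^2+\sum_{k=1}^n(2\gamma\Delta_k+\gamma^2s_k^2)\ge W_n^2+\gamma^2n^2s_n^2+2\gamma n\Delta_n\ge4\gamma n\Delta_n.$$
2. The functional $\mathcal G$ is $\lambda$-convex along the geodesic from $\mu_\star$ to $\mu_n$, so $\Delta_n\ge\frac\lambda2W_n^2$. By (17), $s_n\ge\lambda W_n$. Proposition 7 then gives $(1+\gamma\lambda+\gamma\tau\lambda^2)W_{n+1}^2\le(1-\gamma\lambda)W_n^2$. The factor on the left equals $(1-\gamma\lambda)^{-1}$.
3. Inequality (13) with $Y=T_{\mu_n}^\sigma$, together with A1, gives $\mathcal G(\sigma)\ge\mathcal G(\mu_n)-s_nW(\mu_n,\sigma)-O(W^2(\mu_n,\sigma))$. So $|\partial\mathcal G|(\mu_n)\le s_n$ for $n\ge1$, and Proposition 4 concludes. ∎

### D Proof of Theorem 9

In this section we take $\lambda=-L$, so that $\tau_2\ge7\gamma/16$. We need two lemmas.

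**Lemma 13.** Under C, $\xi(t)\ge\frac12e^{-\pi Lt}$ for all $t\ge0$.

*Proof.* Let $e_1$ be the first basis vector. By A1,
$$\tfrac12\big(\mu_\star(x+se_1)+\mu_\star(x-se_1)\big)\ge\mu_\star(x)e^{-Ls^2/2}\cosh(s\,\partial_1F(x))\ge\mu_\star(x)e^{-Ls^2/2}.$$
Integrating over $s$ and $x_2,\dots,x_d$ shows that the density of the first marginal is at most $\sqrt{L/(2\pi)}$. Let $\Lambda$ be its distribution function, so that $\Lambda(x_1)$ is uniform on $[0,1]$ under $\mu_\star$. The function $u=\cos(\pi\Lambda(x_1))$ has $\omega(u)=1$, $\mathrm{Var}(u)=\frac12$ and $\mathcal D(u)\le\pi L/4$. Apply (4). ∎

**Lemma 14.** Under C, for every $n\ge1$ and every bounded nonconstant $u\in H^1$,
$$r_n\ge\frac{\mathrm{Var}(u)}{\omega(u)^2}\Big(1+\bar\tau\,\frac{\mathcal D(u)}{\mathrm{Var}(u)}\Big)^{-2n}.$$

*Proof.* We linearize the scheme at $\mu_\star$. We may assume $\int u\,d\mu_\star=0$. For $0<\varepsilon\le1/(2\|u\|_\infty)$, run (6) from $(1+\varepsilon u)\mu_\star\in\mathcal P_2^r$, and write the density ratios as $f_k^\varepsilon=1+\varepsilon u_k^\varepsilon$.

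Proposition 5 gives $|u_k^\varepsilon|\le\|u\|_\infty$, so $\frac12\le f^\varepsilon_k\le\frac32$. Inequality (9) gives $2\tau_2\mathcal D(u_k^\varepsilon)\le\mathrm{Var}(u)$ for $k\ge1$. Along a sequence $\varepsilon\to0$, we therefore have $u_k^\varepsilon\rightharpoonup u_k$ weakly in $H^1$ for $0\le k\le n$, with $u_0=u$.

Fix $1\le k\le n$ and $w\in C_c^\infty$. Let $\tilde w=w\circ\nabla U^*$, which is Lipschitz. Let $z^\varepsilon=\nabla u_k^\varepsilon/f_k^\varepsilon$, which is bounded in $L^2(\mu_\star)$. By Lemma 3, $p_k=\varepsilon z^\varepsilon$. Since $(S_k)_\#\mu_k=\mu_{k-1}$, (7) gives
$$\int w\,(u^\varepsilon_{k-1}-u_k^\varepsilon)\,d\mu_\star=\int\frac{\tilde w(\nabla U+\gamma\varepsilon z^\varepsilon)-\tilde w(\nabla U)}\varepsilon\,f_k^\varepsilon\,d\mu_\star.\tag{18}$$

The map $\nabla U$ is bi-Lipschitz. By Rademacher's theorem, for a.e. $x$ it is differentiable at $x$ and $\tilde w$ is differentiable at $\nabla U(x)$. At such points $\nabla\tilde w(\nabla U)=A\nabla w$, where $A=(\nabla^2U)^{-1}$ is symmetric with eigenvalues in $[(1+\gamma L)^{-1},(1-\gamma L)^{-1}]$. Consider the remainder
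$$e_\varepsilon(x,z)=\frac{\tilde w(\nabla U(x)+\gamma\varepsilon z)-\tilde w(\nabla U(x))}\varepsilon-\gamma\langle A(x)\nabla w(x),z\rangle .$$
It satisfies $|e_\varepsilon(x,z)|\le C\|z\|$. For each $K$ and a.e. $x$, it also satisfies $\sup_{\|z\|\le K}|e_\varepsilon(x,z)|\to0$. Moreover,
$$\int|e_\varepsilon(x,z^\varepsilon(x))|\,d\mu_\star\le\int\sup_{\|z\|\le K}|e_\varepsilon(x,z)|\,d\mu_\star+\frac CK\|z^\varepsilon\|_{\mu_\star}^2 .$$
Letting $\varepsilon\to0$ and then $K\to\infty$ shows that the left side tends to zero. Since $z^\varepsilon f_k^\varepsilon=\nabla u_k^\varepsilon$, passing to the limit in (18) gives
$$\int w\,(u_{k-1}-u_k)\,d\mu_\star=\gamma\int\langle A\nabla w,\nabla u_k\rangle\,d\mu_\star .$$
By density, this holds for all $w\in H^1$.

The form $w\mapsto\gamma\int\langle A\nabla w,\nabla w\rangle d\mu_\star$ is closed on $H^1$ and bounded above by $\bar\tau\mathcal D$. Let $\mathcal A\ge0$ be its self-adjoint operator. We have shown that $u_n=(1+\mathcal A)^{-n}u$. Apply Jensen's inequality to the convex decreasing function $s\mapsto(1+s)^{-2n}$ and the spectral measure of $u$:
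$$\|u_n\|_{\mu_\star}^2\ge\mathrm{Var}(u)\big(1+\bar\tau\,\mathcal D(u)/\mathrm{Var}(u)\big)^{-2n}.$$
On the other hand, weak lower semicontinuity and the definition of $r_n$ give $\|u_n\|^2_{\mu_\star}\le\liminf\|u_n^\varepsilon\|^2_{\mu_\star}\le r_n\,\omega(u)^2$. ∎

**Upper bound in (10).** Fix a bounded nonconstant $f_0$, and set
$$a_k=\chi^2(\mu_k|\mu_\star)/\omega(f_0)^2.$$
By (9), $1\ge a_0\ge a_1\ge\cdots$. Let
$$\theta=\frac{\gamma n}{\gamma n+4t},\qquad b=\log\frac1{\xi(t)},\qquad y=\frac{\theta b}n=\frac{\gamma b}{\gamma n+4t}.$$
Lemma 13 and $\gamma L<1$ give $\gamma b\le\gamma\log2+\pi t$, so $0\le y\le1$.

Suppose that $a_n>\xi(t)^\theta=e^{-ny}$. For $1\le k\le n$, the function $f_k\in H^1$ is then nonconstant, and $\omega(f_k)\le\omega(f_0)$ by Proposition 5. By (4) and (5),
$$\xi(t)\ge a_k\exp\big(-2t\,\mathcal D(f_k)/\mathrm{Var}(f_k)\big).$$
Since $a_k>\xi(t)^\theta$, it follows that
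$$\frac{2\mathcal D(f_k)}{\mathrm{Var}(f_k)}\ge\frac{(1-\theta)b}t=\frac{4y}\gamma .$$
Now (9) gives $a_{k-1}\ge(1+\frac74y)a_k$. On $[0,1]$ we have $1+\frac74y\ge1+(e-1)y\ge e^y$. Hence $a_n\le e^{-ny}$, a contradiction. So $a_n\le\xi(t)^\theta$, and we take the supremum over $f_0$.

**Lower bound in (10).** Let $0\le s<t$ and $\omega(u)=1$. The function $w=P_tu$ is a nonconstant element of $H^1$ with $\omega(w)\le1$. By log-convexity of the variance along the flow,
$$\frac{2\mathcal D(w)}{\mathrm{Var}(w)}\le\frac1{t-s}\log\frac{\mathrm{Var}(P_su)}{\mathrm{Var}(w)}\le\frac1{t-s}\log\frac{\xi(s)}{\mathrm{Var}(w)}.$$
Apply Lemma 14 to $w$, use $1+y\le e^y$, and take the supremum over $u$. This gives
$$r_n\ge\xi(t)\big(\xi(t)/\xi(s)\big)^{\bar\tau n/(t-s)}.\tag{19}$$
Since $\xi(0)\le1$, the choice $s=0$ completes the proof. ∎

### E Proofs of the corollaries

We keep the notation $a_k$. Suppose that $\mathrm{Var}(u)\le\beta\,\mathcal D(u)+\delta\,\omega(u)^2$ for all bounded $u\in H^1$. Then (9) and Proposition 5 give
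$$a_{k-1}\ge a_k+\frac{2\tau_2}\beta(a_k-\delta)\qquad(k\ge1).\tag{20}$$
Subtracting $\delta$ and iterating yields $r_n\le(1+2\tau_2/\beta)^{-n}+\delta$.

**Proof of Corollary 10.** On any ball $B$, the density of $\mu_\star$ is bounded above and below by positive constants. Center $u$ at its average over $B$ and use the Poincaré inequality of the ball. This gives the hypothesis of (20) with a finite $\beta$ and $\delta=4\mu_\star(B^c)$. Letting $B$ grow shows that $r_n\to0$.

Next let $\epsilon=\int(f_0-M)_+d\mu_\star<1$, and let $(\mu_n')$ be the run with $f_0'=\min(f_0,M)/(1-\epsilon)$. Then $\omega(f_0')\le M/(2(1-\epsilon))$. Proposition 5 gives $\mu_n\ge(1-\epsilon)\mu_n'$, so
$$\mathrm{TV}(\mu_n,\mu_\star)\le\epsilon+(1-\epsilon)\mathrm{TV}(\mu_n',\mu_\star)\le\epsilon+\tfrac M4\sqrt{r_n}.$$
Letting $n\to\infty$ and then $M\to\infty$ gives $\mathrm{TV}(\mu_n,\mu_\star)\to0$.

Finally, for $s\ge0$,
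$$s\log s-s+1=\int_0^1(c-s)_+\frac{dc}c+\int_1^\infty(s-c)_+\frac{dc}c.$$
Hence
$$\mathrm{KL}(\mu_n|\mu_\star)=\int_0^\infty j_n(c)\,\frac{dc}c,\qquad j_n(c)=\int(f_n-c)_+d\mu_\star-(1-c)_+ .$$
We have $0\le j_n\le\mathrm{TV}(\mu_n,\mu_\star)$, and $j_n\le j_1$ for $n\ge1$ by Proposition 5. Since $\mu_1\in\operatorname{dom}\mathcal H$, $\mathrm{KL}(\mu_1|\mu_\star)$ is finite. Dominated convergence concludes. ∎

**Proof of Corollary 11.** We follow the continuous-time computation of [20]. Let $g=f_{n+1}$ and $R=R_q(\mu_{n+1}|\mu_\star)$. By Theorem 6, $g^{q/2}\in H^1$, so
$$\frac{q^2}4\cdot\frac{\int g^q\|\nabla\log g\|^2d\mu_\star}{\int g^qd\mu_\star}\ge\alpha\Big(1-\frac{(\int g^{q/2}d\mu_\star)^2}{\int g^qd\mu_\star}\Big)\ge\alpha(1-e^{-R}).$$
The last step is an equality if $q=2$, and uses $R_{q/2}\le R_q$ otherwise. Set $c=4\alpha\tau_q/q$. By (8),
$$e^{R_q(\mu_n|\mu_\star)}-1\ge e^R\big(1+c(1-e^{-R})\big)-1=(1+c)(e^R-1).$$
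This proves the first claim. The case $q=2$ gives $r_n\le(1+2\alpha\tau_2)^{-n}$. For the lower bound, take $n$-th roots in Lemma 14. By truncation, $\alpha$ is the infimum of $\mathcal D(u)/\mathrm{Var}(u)$ over bounded nonconstant $u\in H^1$. ∎

**Proof of Corollary 12.** Since $\xi\le1$, we may assume that $\xi(t)\le Ct^{-\kappa}$ for all $t>0$. By (4) and $e^{-y}\ge1-y$, inequality (20) holds with $\beta=2t$ and $\delta=Ct^{-\kappa}$, for every $t>0$.

If $a_k>0$, choose $t=(2C/a_k)^{1/\kappa}$. This gives $a_{k-1}\ge a_k(1+c\,a_k^{1/\kappa})$, with $c>0$ independent of $k$ and $f_0$. Put $z=a_k^{1/\kappa}\in(0,1]$. By concavity of $z\mapsto1-(1+cz)^{-1/\kappa}$,
$$a_k^{-1/\kappa}-a_{k-1}^{-1/\kappa}\ge\frac{1-(1+cz)^{-1/\kappa}}z\ge1-(1+c)^{-1/\kappa}.$$
Summing over $k$ gives $r_n=O(n^{-\kappa})$.

If $\xi(t)=\Theta(t^{-\kappa})$, take $s=\bar\tau n$ and $t=2s$ in (19). This gives $r_n\ge\xi(2\bar\tau n)^2/\xi(\bar\tau n)$, and the right side is of order $n^{-\kappa}$. ∎
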